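\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tb}{\bar t}
\begin{document}

\title{Secrecy in the $K$-User Interference Channel with Cooperation Among Untrusted Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies transmitter cooperation in the $K$-user Gaussian interference channel when the transmitters are themselves potential eavesdroppers. Any $t\geq1$ transmitters and $r$ receivers may pool their observations, and must learn nothing about the messages of the remaining users. The secure degrees of freedom (DoF) region is determined for almost all constant real gains, known to all nodes, and sufficiently fast cooperative links. When $s=K-t-r$ is positive, the sum DoF is $Ks/(s+\min\{t,K-t\})$. Sharing only random bits attains this value if and only if $2t+r\geq K$. For $r\geq1$, cooperation raises the sum DoF if and only if $2t<K$, and then three DoF of cooperation per transmitter suffice, for every $K$. Arbitrary families of coalitions are also treated, provided that each coalition includes the receiver of each of its transmitters and that the links are sufficiently fast. For these, the secrecy capacity region is found exactly for every linear deterministic channel, and to within $2\log_2K+1$ bits per user for all Gaussian gains. All the schemes retain secrecy, though not reliability, when the colluding transmitters deviate from the protocol.
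\end{abstract}

\section{Introduction}
Base stations that are connected by backhaul links can precode their signals jointly. This removes interference, and it also keeps each user's data away from the other receivers. The usual way of doing it, however, hands that data to the other base stations. If they belong to competing operators, or if some have been compromised, cooperation only moves the leak from the air to the backhaul. In this work, we determine how much of the cooperation gain survives when the transmitters do not trust each other, and what they should exchange in order to obtain it.

The interference channel (IC) with limited-rate transmitter cooperation was analyzed without secrecy in \cite{wang}. Mohapatra and Murthy \cite{mm1,mm2} added secrecy at the receivers for two users, and found that exchanging random bits can be better than exchanging data bits. Their model assumes that the transmitters trust each other and follow the protocol. Common randomness is studied further in \cite{li}, and secrecy against a deviating user, without cooperation, in \cite{yates}. The generic $K$-user IC has $K/2$ degrees of freedom (DoF) \cite{cj,motahari}, and $K(K-1)/(2K-1)$ with confidential messages \cite{xie}. The tradeoff between DoF and backhaul load for trusted nodes is studied in \cite{ntranos,kananian}. Untrusted cooperating nodes appear in the relay channel \cite{he}, and in \cite{park}, where a shared downlink is optimized under privacy constraints between operators. To our knowledge, the fundamental limits of cooperation among $K$ untrusted transmitters have not been determined.

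Here, any $t$ transmitters and $r$ receivers may collude. The secure DoF region is obtained for almost all gains, once the links are sufficiently fast. For $t\geq1$ and $t+r<K$, the way to attain the optimal sum DoF depends on the level of collusion:
\begin{enumerate}
\item In the weak collusion regime $(2t+r<K)$, the transmitters exchange secret shares of their data. Random bits alone give only $K/2$, which is strictly suboptimal. For $r=0$ the optimum is $K-t$, so each untrusted transmitter costs exactly one DoF.
\item In the moderate collusion regime $(2t<K\leq2t+r)$, cooperation is necessary, but exchanging random bits is enough.
\item In the strong collusion regime $(2t\geq K)$ with $r\geq1$, aligned local jamming is optimal, and the links can be left unused. For $r=0$, random bits are enough.
\end{enumerate}
A second result covers every channel matrix, and every family of coalitions in which a colluding transmitter is accompanied by its own receiver. For sufficiently fast links, it gives the capacity region exactly in the linear deterministic model and to within a constant gap in the Gaussian model.

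The proofs use several known tools: secure computation with packed secret sharing \cite{bgw,fy}, real and ergodic interference alignment \cite{motahari,nazer}, and random binning \cite{osrb,km}. The main new steps are an outer bound in which the coalition's own messages compete with the protected ones (Lemma~\ref{lem:outer}), and a single alignment that meets this bound against all coalitions at once (Lemma~\ref{lem:align}).

Notation: $[K]\triangleq\{1,\ldots,K\}$. For $A\subseteq[K]$, $x_A\triangleq(x_k)_{k\in A}$ and $R(A)\triangleq\sum_{k\in A}R_k$, and likewise for $d(A)$. The subscript $-i$ stands for $[K]\setminus\{i\}$. Logarithms are to base $2$.

\section{System Model}
The real Gaussian IC with $K\geq2$ users is given by
\begin{align}
y_k=\sum_{j=1}^K h_{kj}x_j+z_k,\qquad k\in[K],
\end{align}
with independent $\mathcal N(0,1)$ noises and average power $P$ per transmitter. The matrix $\bH=(h_{kj})$ is constant and known to all nodes. In the linear deterministic IC (LDIC), $x_j$ and $y_k$ are vectors over a finite field $\F$, and $y_k=\sum_j\bH_{kj}x_j$ for arbitrary matrices $\bH_{kj}$.

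Transmitter $k$ has a uniform message $W_k$ of rate $R_k$ for receiver $k$, as well as private randomness. All of these are independent, so there is no key to begin with. Before a block of $N$ channel uses, the transmitters confer for any number of rounds on a fixed schedule. Each ordered pair has a private noiseless link that carries at most $NC$ bits. A scheme \emph{shares only random bits} if all link symbols are functions of the private randomness alone.

A \emph{coalition} $(T,S)$ consists of a set $T$ of transmitters and a set $S$ of receivers. Its view $\Omega$ comprises the messages, randomness and link symbols of the transmitters in $T$, together with $y_S^N$. A rate tuple is achievable against a family $\cA$ of coalitions if the following hold as $N\to\infty$.
\begin{itemize}
\item \emph{Reliability:} when all transmitters follow the scheme, the error probability vanishes.
\item \emph{Secrecy:} for each $(T,S)\in\cA$ and $i\notin T\cup S$, the total variation distance between the joint law of $W_i$ and $(\Omega,W_{-i})$ and the product of their laws vanishes. This must hold uniformly over all behaviors of the transmitters in $T$. They may choose their link symbols and channel inputs as arbitrary functions of what they jointly know.
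\end{itemize}
Secrecy is \emph{perfect} if this distance is zero. The capacity region is the closure of the set of achievable tuples.

For $1\leq t\leq K-1$ and $0\leq r\leq K-1$, the family $\cA(t,r)$ contains all coalitions with $|T|\leq t$ and $|S|\leq r$. It also contains every single receiver, so that the messages are confidential even when $r=0$. Put
\begin{align}
\tb\triangleq K-t,\qquad s\triangleq K-t-r,\qquad g\triangleq\min\{t,\tb\},\qquad \gamma\triangleq\tfrac12\log P .
\end{align}
The \emph{load} is $\beta$ if $C=\beta\gamma/(K-1)$, that is, if each transmitter may send $\beta$ DoF in total on its links. The secure DoF region is the closure of the set of $d$ for which rates $d_k\gamma-o(\gamma)$ are achievable as $P\to\infty$.

\section{Main Results}
\begin{theorem}\label{thm:region}
For almost every $\bH$, the following hold against $\cA(t,r)$. If $s\leq0$, the secure DoF region is $\{0\}$. If $s\geq1$, it is contained in
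\begin{align}
\cD\triangleq\left\{d\in[0,1]^K:\ d(A)\leq s\ \text{ whenever } |A|=s+g\right\}
\end{align}
for all link capacities, and it equals $\cD$ when $\beta\geq2(K-1)/(K-t)$. The optimal sum DoF is then
\begin{align}
d^*=\frac{Ks}{s+g}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm:share}
Let $s\geq1$. For almost every $\bH$, the following hold against $\cA(t,r)$.
\begin{enumerate}
\item[(a)] The best sum DoF, over all loads, of schemes that share only random bits is $\min\{d^*,K/2\}$. It equals $d^*$ if and only if $2t+r\geq K$.
\item[(b)] For $r\geq1$, the sum DoF $d^*$ is achievable with $C=0$ if and only if $2t\geq K$.
\item[(c)] If $2t<K$, the load $\beta=3$ suffices for $d^*$. If also $r=0$, then $\beta\geq1/3$ is necessary.
\end{enumerate}
\end{theorem}

For $A\subseteq S^c$, define
\begin{align}
f_{T,S}(A)\triangleq I(x;y_A\mid x_T,y_S)
\end{align}
for one channel use with independent inputs, which are uniform in the LDIC and $\mathcal N(0,P)$ in the Gaussian IC. In the LDIC, this equals $\dim\{y_A:x_T=0,\,y_S=0\}\cdot\log|\F|$.

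\begin{theorem}\label{thm:all}
Let $\cA$ be any family that contains $(\emptyset,\emptyset)$ and whose coalitions all satisfy $T\subseteq S$. Let $C$ be finite but sufficiently large, depending on the channel and the power. In the inequalities below, $(T,S)$ ranges over $\cA$ and $A$ over the subsets of $S^c$.
\begin{enumerate}
\item[(a)] The capacity region of every LDIC is $\{R\geq0:R(A)\leq f_{T,S}(A)\}$. It is the same when zero error and perfect secrecy are required.
\item[(b)] For every $\bH$ and $P$, every achievable tuple of the Gaussian IC satisfies
\begin{align}
R(A)\leq f_{T,S}(A)+\tfrac{|A|}{2}\log K. \label{eq:gouter}
\end{align}
Conversely, if $R\geq0$ satisfies \eqref{eq:gouter}, then the rates $(R_k-2\log K-1)^+$ are achievable.
\end{enumerate}
\end{theorem}

\section{Outer Bounds}\label{sec:outer}
In this section, all transmitters follow the scheme, signals denote sequences of length $N$, and $o(N)$ terms are omitted. The $O(1)$ terms depend only on $\bH$. Vanishing total variation implies $I(W_i;\Omega,W_{-i})=o(N)$. Hence, by the chain rule,
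\begin{align}
I(W_A;\Omega,W_{A^c})=o(N)\quad\text{for all }A\subseteq(T\cup S)^c. \label{eq:weak}
\end{align}
This is the only form of secrecy used. In the first two subsections, all square submatrices of $\bH$ are assumed to be nonsingular, which is true almost everywhere.

\subsection{The DoF region}
\begin{lemma}\label{lem:outer}
Let $T,S\subseteq[K]$ and $s'\triangleq(K-|T|-|S|)^+$. Let $A,B\subseteq S^c$ be disjoint, with $|B|\leq s'$. Let $G$ be a function of the messages, the private randomness and $z_S$ that determines $(x_T,y_S,W_B)$. Then
\begin{align}
NR(A\cup B)\leq N\big(s'\gamma+O(1)\big)+I(W_A;G).
\end{align}
\end{lemma}
\begin{proof}
Choose $B'$ with $B\subseteq B'\subseteq S^c$ and $|B'|=s'$. The submatrix of $\bH$ with rows $S\cup B'$ and columns $T^c$ has full column rank. Every other output is therefore a fixed linear combination of $x_T$ and $y_{S\cup B'}$, plus noise of bounded variance. Thus $I(x;y_{S^c}\mid G,y_{B'})\leq N\,O(1)$. By Fano's inequality,
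\begin{align*}
NR(A)&\leq I(W_A;G)+I(x;y_{B'}\mid G)+N\,O(1),\\
NR(B)&\leq I(G;y_{B'}).
\end{align*}
Since $z_{B'}$ is independent of $(x,G)$, the two terms involving $y_{B'}$ add up to $I(x;y_{B'})\leq N(s'\gamma+O(1))$.
\end{proof}

Apply the lemma with $|T|=t$, $|S|=r$, $A\subseteq(T\cup S)^c$ and $G=(\Omega,W_{A^c})$. By \eqref{eq:weak}, $d(A\cup B)\leq s^+$. If $s\leq0$, take $A=\{i\}$, $B=\emptyset$ and a coalition that avoids $i$, which gives $d_i=0$. If $s\geq1$, let $E$ be any set of $s+g$ users.
\begin{itemize}
\item If $t\leq r$, then $g=t$ and $|E|=K-r$. Take $A=E$, $B=\emptyset$ and $T\subseteq S=E^c$.
\item If $t>r$, then $g>r$. Take $A\subseteq E$ of size $\tb=s+r$, and put $T=A^c$ and $B=E\setminus A$. Then $|B|=g-r\leq s$. Take $S\subseteq E^c$, which is possible since $|E^c|=t+r-g\geq r$.
\end{itemize}
In both cases $d(E)\leq s$. Together with the single-user bound $d_k\leq1$, this is the outer bound of Theorem~\ref{thm:region}. Averaging over $E$ gives $d([K])\leq d^*$.

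\subsection{Restricted forms of cooperation}
\emph{Only random bits.} Take $A=\{i\}$, $B=\{j\}$, $T=[K]\setminus\{i\}$ and $S=\emptyset$. Let $G$ consist of $W_{-i}$ and all the private randomness. Then $G$ determines $x_T$ and is independent of $W_i$. Lemma~\ref{lem:outer} gives $d_i+d_j\leq1$, and hence
\begin{align}
d([K])\leq K/2. \label{eq:half}
\end{align}

\emph{No cooperation.} This bound adapts the helper argument of \cite{xie}. Take $T$ and $S$ of sizes $t$ and $r$, one contained in the other, so that $A=(T\cup S)^c$ has $s+\min\{t,r\}$ elements. Choose $E\subseteq T^c$ with $|E|=s$. Put $\tilde x_j=h_{j+1,j}x_j+\tilde z_j$, with fresh unit-variance Gaussian noise and indices modulo $K$. The signals $x_T$, $y_S$ and $\tilde x_E$ determine $x$ up to noise of bounded variance. With $G=(\Omega,W_{A^c})$, it follows as above that
\[
NR(A)\leq I(x;\tilde x_E\mid G)+N\,O(1)\leq\sum_{j\in E}I(x_j;\tilde x_j)+N\,O(1).
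\]
Since the inputs are independent,
\[
NR_{j+1}\leq I(x_{-j};y_{j+1})=I(x;y_{j+1})-I(x_j;\tilde x_j).
\]
Thus $d(A)+\sum_{j\in E}d_{j+1}\leq s$. Averaging over the cyclic shifts of $(T,S,E)$ gives
\begin{align}
d([K])\leq\frac{Ks}{2s+\min\{t,r\}}. \label{eq:nocoop}
\end{align}
If $2t<K$, then $s+\min\{t,r\}=\min\{s+t,\tb\}>t=g$. In this case \eqref{eq:nocoop} is strictly below $d^*$.

\emph{Limited load.} Let $r=0$, $2t<K$ and $u=\lfloor K/2\rfloor$. Take disjoint sets $A,B$ of size $u$. Apply Lemma~\ref{lem:outer} with the transmitter set $A^c$, with $S=\emptyset$, and with $G$ equal to the view of the transmitters in $A^c$.

Given the link symbols that cross between $A$ and $A^c$, the messages and randomness on the two sides are independent. Hence $I(W_A;G)$ equals the information about $W_A$ in these symbols. By \eqref{eq:weak}, the symbols seen by $t$ fixed members of $A^c$ contribute $o(N)$. The others occupy $2u(K-u-t)$ directed links. Averaging over $A$ and $B$ gives
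\begin{align}
d([K])\leq\frac K2+\frac{K\beta}{K-1}\left(\left\lceil\frac K2\right\rceil-t\right). \label{eq:load}
\end{align}
Here $K\geq3$ and $\lceil K/2\rceil-t\leq2(K/2-t)$. So $d^*=K-t$ requires $\beta\geq1/3$.

\subsection{Arbitrary channels $(T\subseteq S)$}
For $A\subseteq S^c$, Fano's inequality and \eqref{eq:weak} give $NR(A)\leq I(x;y_A\mid x_T,y_S)$. In the LDIC, fixing $(x_T,y_S)$ confines each symbol of $y_A$ to a coset of $\{y_A:x_T=0,y_S=0\}$. So the right side is at most $Nf_{T,S}(A)$.

In the Gaussian IC, the right side is $h(y_A\mid x_T,y_S)-h(z_A)$. Subtract from $y_A$ the linear estimate based on $(x_T,y_S)$ that is optimal for independent $\mathcal N(0,P)$ inputs. The time-averaged second moment matrix of the actual inputs is at most $KP\,\mathbf I$. Hence that of the estimation error is at most $K$ times its value for independent inputs. The Gaussian maximum entropy bound now gives \eqref{eq:gouter}.

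\section{Achievable Schemes}
The schemes are first built over a finite field, and then carried over to the Gaussian IC.

\subsection{Precoding without disclosing the data}
Consider one block of an LDIC over a field with at least $2K$ elements. Receiver $k$ applies a linear \emph{decoder} $L_kx\triangleq\bD_ky_k\in\F^{\rho_k}$. The decoders are \emph{secure} for $(T,S)$ if, for every $i\notin T\cup S$ and $v\in\F^{\rho_i}$, some input $w$ satisfies
\begin{align}
w_T=0,\qquad y_S(w)=0,\qquad L_iw=v,\qquad L_kw=0\ \ (k\neq i). \label{eq:witness}
\end{align}
Such a $w$ is called a \emph{witness}. It changes the data of user $i$ without changing anything that the coalition sees. A witness for a coalition also serves for its subcoalitions. For $\cA(t,r)$, it is therefore enough to consider the coalitions with $|T|=t$ and $|S|=r$, and the single receivers.

Let $\sigma$ denote the link symbols sent and received by $T$, together with the contribution of the transmitters in $T^c$ to $y_S$. A zero-error scheme is called \emph{private} if the law of $\sigma$ does not depend on the data of user $i$. This is required for every coalition in the family, every $i\notin T\cup S$, every value of the other users' data, and every behavior of $T$. By fixing the randomness of $T$, its behavior may be taken to be deterministic. A private scheme has perfect secrecy.

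\begin{lemma}\label{lem:protocol}
Suppose that the decoders are secure for $(\emptyset,\emptyset)$ and for a family of coalitions with $|T|\leq t<K$. Then there is a private scheme that uses $\tb$ blocks and delivers $\rho_k$ symbols per block to each receiver $k$. Each link leaving transmitter $j$ carries $\rho_j+\dim x_j$ symbols in total.
\end{lemma}
\begin{proof}
The scheme uses packed secret sharing \cite{fy}. Fix distinct field elements $\alpha_1,\ldots,\alpha_K,\omega_1,\ldots,\omega_{\tb}$. Let $v_i^{(l)}$ be the data of user $i$ for block $l$.
\begin{enumerate}
\item Transmitter $i$ draws a uniform vector polynomial $q_i$ of degree less than $K$ with $q_i(\omega_l)=v_i^{(l)}$ for all $l$. It sends $q_i(\alpha_k)$ to transmitter $k$.
\item Transmitter $k$ draws a uniform solution $u^{(k)}$ of the equations $L_iu^{(k)}=q_i(\alpha_k)$, $i\in[K]$. Solutions exist, since security for $(\emptyset,\emptyset)$ says that $L\triangleq(L_i)_i$ is onto. It sends the component $u^{(k)}_j$ to transmitter $j$.
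\item Transmitter $j$ forms the polynomial $X_j$ of degree less than $K$ with $X_j(\alpha_k)=u_j^{(k)}$ for all $k$. It transmits $X_j(\omega_l)$ in block $l$.
\end{enumerate}
The polynomials $L_iX$ and $q_i$ agree at $K$ points, so they are equal. Hence receiver $i$ obtains $v_i^{(l)}$.

Now change each $v_i^{(l)}$ by an arbitrary amount, and let $w^{(l)}$ be a witness for that amount. As $|T|+\tb\leq K$, there are scalar polynomials $\pi_l$ of degree less than $K$ with $\pi_l(\omega_{l'})=\mathbf 1\{l=l'\}$ and $\pi_l(\alpha_k)=0$ for $k\in T$. Put $w(\xi)=\sum_l\pi_l(\xi)w^{(l)}$. Add $L_iw$ to $q_i$, and add $w(\alpha_k)$ to $u^{(k)}$ for each $k\notin T$.

Each $u^{(k)}$ can be generated as a fixed linear function of the received shares plus a uniform element of $\ker L$. The change just made is then a fixed translation of the uniform randomness of $T^c$. The coalition receives the same symbols in step 1, because $w(\alpha_k)=0$ for $k\in T$. It receives the same symbols in step 2, because $w_T=0$. So it also sends the same symbols, whatever its strategy. The inputs of $T^c$ in block $l$ change by $w^{(l)}$, which does not affect $y_S$. Thus $\sigma$ is unchanged.
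\end{proof}

The same translation applies when many instances of the scheme run in parallel.

\subsection{From the deterministic to the Gaussian channel}
An \emph{$m$-slot channel} over $\F_p$ is an LDIC of the form
\begin{align}
y_k=\bZ_kx_k+\sum_{j\neq k}c_{kj}x_j,\qquad x_j\in\F_p^m,
\end{align}
where the $c_{kj}$ are scalars and the $\bZ_k$ are diagonal. Only the direct gains vary over the slots, as in ergodic alignment \cite{nazer}. A property holds \emph{generically} if, for every large prime $p$, it holds outside the zero set of a nonzero polynomial over $\F_p$ in these gains, with degree bounded independently of $p$. Finitely many generic properties hold together generically.

\begin{lemma}\label{lem:transfer}
Fix $m$, $\rho_1,\ldots,\rho_K$ and $\kappa$. Suppose that, generically, the $m$-slot channel has a private scheme that uses $\tb$ blocks, delivers $\rho_k$ symbols per block to receiver $k$, and sends at most $\kappa$ symbols on each link. Then, for almost every $\bH$, the point $(\rho_k/m)_k$ lies in the secure DoF region at load $(K-1)\kappa/(m\tb)$. If the finite field schemes share only random bits, or nothing, so does the Gaussian scheme.
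\end{lemma}
\begin{proof}
Fix a large integer $n$, and put $M=n^{K^2}$ and $M'=(n+1)^{K^2}$. By the theorem of Kleinbock and Margulis \cite{kleinbock}, applied to monomials as in \cite{motahari}, almost every $\bH$ has the following property. For every $n$ there is $c>0$ such that
\begin{align}
|\psi(\bH)|\geq c\,\|\psi\|^{-M'} \label{eq:dioph}
\end{align}
for every nonzero integer polynomial $\psi$ in $K^2$ variables $\xi_{kj}$ with degree at most $n$ in each. Here $\|\psi\|$ is the largest absolute value of a coefficient. For large $P$, choose a prime $p>n$ with $p^{M'+2}\leq\sqrt P\leq(2p)^{M'+2}$.

\emph{Step 1: creating finite field slots.} Transmitter $j$ chooses one symbol of $\F_p$ for each matrix in the grid $[n]^{K\times K}$. It interpolates these symbols by a polynomial $\phi_j$ of degree less than $n$ in each variable, with coefficients in $\{0,\ldots,p-1\}$. It sends $c'p^{M'+1}\phi_j(\bH)$, where $c'>0$ depends only on $\bH$ and $n$ and enforces the power constraint. Receiver $k$ observes $c'p^{M'+1}\psi_k(\bH)+z_k$, where
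\[
\psi_k=\sum_j\xi_{kj}\phi_j
\]
has coefficients in $[0,Kp)$. By \eqref{eq:dioph}, distinct candidates for $\psi_k$ give received points that are at least a constant times $p$ apart. So $\psi_k$ is recovered unless $|z_k|$ reaches half this distance. The receiver then evaluates $\psi_k$ modulo $p$ on the grid. In this way, one channel use provides $M$ scalar slots over $\F_p$, one for each channel matrix in $[n]^{K\times K}$.

\emph{Step 2: grouping the slots.} For each value of the cross gains, order the $n^K$ diagonals at random and cut the list into groups of $m$. The gains of a randomly chosen group are uniform on a grid of side $n$, conditioned on its $m$ diagonals being distinct. That event has probability at least $1/2$ for large $n$. By the Schwartz--Zippel lemma, the group lies in the exceptional zero set with probability $O(1/n)$. So, for some ordering, the good groups cover $(1-O(1/n))M$ slots.

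Run the private scheme on each good group, and send zero in the other slots. Call $\tb$ channel uses a \emph{letter}. In one letter, user $k$ conveys an element of a set $\mathcal V_k$ with
\[
\log|\mathcal V_k|=\tb\,\frac{\rho_k}{m}\,\big(1-O(1/n)\big)M\log p .
\]
A letter can be in error only if one of its noise samples is large. These events are independent across letters, and their probability $\eta$ tends to zero as $P\to\infty$. The link constraint is met because $(M+2)\log p\leq\gamma$.

\emph{Step 3: the residual leakage.} The real outputs $y_S$ are determined by $x_T$, the noise, and the polynomials $\sum_{j\notin T}\xi_{kj}\phi_j$ for $k\in S$. The grid values of these polynomials modulo $p$ are part of $\sigma$. Given those values, each polynomial has at most $p^{M'-M}K^{M'}$ possibilities. Hence the coalition's view is a function of $\sigma$, independent noise, and an index $\Theta$ of at most
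\[
\ell=\left\lceil\tb K\big((M'-M)\log p+M'\log K\big)\right\rceil
\]
bits per letter.

\emph{Step 4: the outer code.} Use $b$ letters. Each user $k$ with $\rho_k>0$ draws $2^{b((1-4\eta)\log|\mathcal V_k|-2)}$ independent uniform words from $\mathcal V_k^b$. Each message is assigned $2^{b(\ell+1)}$ of these words, and the encoder picks one of them uniformly. With high probability, at most $2\eta b$ letters are in error. The probability that another word lies within Hamming distance $4\eta b$ of the transmitted one is at most $2^{-b}$. So the code is reliable.

For secrecy, fix a coalition, a protected user $i$, and the words of the other users. The law of $\sigma$ does not depend on the word $v$ of user $i$. The law $Q_\sigma(\cdot\mid v)$ of $\Theta$ is obtained by conditioning the randomness of $T^c$ on consistency with $\sigma$. It does not depend on the strategy of $T$, because $\sigma$ records everything that $T$ sends on the links.

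Fix $\sigma$, a message, and a set $\mathcal E$ of values of $\Theta$. Compare the average of $Q_\sigma(\mathcal E\mid v)$ over the words of that message with its average over $\mathcal V_i^b$. By Hoeffding's inequality, they differ by more than $2^{-b/4}$ with probability at most $2\exp(-2^{b\ell+b/2})$. There are at most $2^{2^{b\ell}}$ sets $\mathcal E$, and $2^{O(b)}$ choices of everything else that was fixed. So, with high probability, no such deviation occurs. For every strategy, the law of $(\sigma,\Theta)$ is then within $2^{-b/4}$ of a law that does not depend on $W_i$.

The resulting rate is $((1-4\eta)\log|\mathcal V_k|-\ell-3)/\tb$. Since $M/M'=1-O(1/n)$, this gives $\rho_k/m-O(1/n)$ DoF. Letting $n\to\infty$ completes the proof.
\end{proof}

\subsection{Weak collusion regime $(2t+r<K)$}
In this regime, the decoders need no alignment.

\begin{lemma}\label{lem:generic}
Consider an LDIC and a family $\cA$. Suppose that nonnegative integers $\rho_k$ satisfy
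\[
\sum_{k\in A}\rho_k\leq\dim\{y_A:x_T=0,\ y_S=0\}
\]
for all $(T,S)\in\cA$ and $A\subseteq S^c$. If $|\F|>|\cA|\sum_k\rho_k$, then there are decoders of dimensions $\rho_k$ that are secure for all of $\cA$.
\end{lemma}
\begin{proof}
Rado's theorem \cite{rado} states that finitely many sets of vectors have linearly independent representatives if, for every $j$, any $j$ of the sets together span at least $j$ dimensions. Fix $(T,S)$. For each $k\notin S$, take $\rho_k$ copies of the set of coordinates of $y_k$, viewed as linear forms on the space $\{x:x_T=0,y_S=0\}$. The theorem gives matrices $\bD_k$ for which $(L_k)_{k\notin S}$ is onto when restricted to this space. The remaining $L_k$ vanish there, so the witnesses exist.

Thus each coalition has a minor that is a nonzero polynomial in the entries of the $\bD_k$, and whose nonvanishing implies security. The product of these minors has degree less than $|\F|$, so it is nonzero at some point.
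\end{proof}

Generically, every square submatrix in every slot of an $m$-slot channel is nonsingular. The dimension in Lemma~\ref{lem:generic} is then $m\min\{|A|,K-|T|-|S|\}$. Whenever $2t\leq K$, we have $s+g=K-r$. For any rational $d\in\cD$ with common denominator $m$, the hypothesis therefore holds with $\rho_k=md_k$ for the maximal coalitions and the single receivers.

By Lemmas~\ref{lem:protocol} and~\ref{lem:transfer}, the point $d$ is achieved with load
\begin{align}
\beta=\frac{(K-1)(1+\max_kd_k)}{K-t}. \label{eq:beta}
\end{align}
This proves Theorem~\ref{thm:region} for $2t\leq K$, which covers both the weak and the moderate regimes. At the symmetric point, $d_k=s/(s+t)\leq\tb/K$, so \eqref{eq:beta} is less than $3$. Together with \eqref{eq:load}, this proves Theorem~\ref{thm:share}(c).

\subsection{Moderate collusion regime $(2t<K\leq2t+r)$}
Here, the aim is to keep the data off the links altogether. This is done by letting the receivers use a common decoding matrix. The next lemma is stated in a form that also covers the strong regime.

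Suppose that $2t+r\geq K$ and $s\geq1$, so that $s\leq g$. Let $J\subseteq[K]$ with $|J|\leq s$, and put
\[
a=s-|J|,\qquad m=a+g.
\]
Let $\bD$ be an $a\times m$ Vandermonde matrix with distinct nodes, and let $U$ be its row space. A vector of $U$ with $a$ zero coordinates is zero. Set $\bD_k=\mathbf I_m$ for $k\in J$, and $\bD_k=\bD$ otherwise.

\begin{lemma}\label{lem:align}
These decoders are generically secure for $\cA(t,r)$ on the $m$-slot channel.
\end{lemma}
\begin{proof}
Generically, the matrix of each slot is invertible. Arbitrary outputs can then be produced, which settles the single receivers.

Now fix $|T|=t$ and $|S|=r$. Choose $B\supseteq S\cup J$ with $|B|=r+|J|=\tb-a$. Let $\Lambda_k=\F_p^m$ for $k\in B$, and $\Lambda_k=U$ otherwise. On row vectors, define
\begin{align}
\Phi:\bigoplus_{k=1}^K\Lambda_k\to(\F_p^m)^{T^c},\qquad(\Phi\lambda)_j=\lambda_j\bZ_j+\sum_{k\neq j}c_{kj}\lambda_k .
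\end{align}
The kernel of $\Phi$ consists of the relations $\sum_k\lambda_ky_k=0$ that hold for all inputs with $x_T=0$. By linear duality, if a witness for user $i$ fails to exist, then there is such a relation with $\lambda_i\neq0$. So it suffices to show that $\lambda_{T^c}=0$ on $\ker\Phi$.

The dimension of the domain of $\Phi$ exceeds that of its codomain by
\[
Ka+(\tb-a)g-\tb(a+g)=a(t-g).
\]
On the other hand, $\ker\Phi$ always contains
\[
\mathcal K=\Big\{\lambda:\ \lambda_{T^c}=0,\ \ \lambda_k\in U\ (k\in T),\ \ \sum_{k\in T}c_{kj}\lambda_k=0\ (j\in T^c)\Big\},
\]
whose dimension is at least $a(t-\tb)^+=a(t-g)$. Hence, if $\Phi$ is onto, then $\ker\Phi=\mathcal K$, as required. The maximal minors of $\Phi$ are polynomials of bounded degree in the gains. It remains to find one choice of gains for which $\Phi$ is onto.

Let $(c_{kj})$, with its diagonal included, be a $K\times K$ Cauchy matrix over $\F_p$, so that all of its square submatrices are nonsingular. Choose $E\subseteq T^c$ with $|E|=g$. Let the sets $I_j$, $j\in E$, be the $g$ cyclic shifts of an interval of length $a$ in $[g]$. Let $I_j=\emptyset$ for $j\notin E$. Take
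\[
\bZ_j=c_{jj}\mathbf I+\boldsymbol\Pi_j,
\]
where $\boldsymbol\Pi_j$ is the diagonal indicator matrix of $I_j$.

The space $\F_p^m$ is the direct sum of $U$ and the space of vectors supported on $[g]$. For $\lambda\in\ker\Phi$, write $\lambda_k=u_k+e_k$ accordingly, so that $e_k=0$ for $k\notin B$. The equation $(\Phi\lambda)_j=0$ splits into
\begin{align}
\sum_{k=1}^Kc_{kj}u_k=0,\qquad\lambda_j\boldsymbol\Pi_j+\sum_{k\in B}c_{kj}e_k=0\qquad(j\in T^c). \label{eq:split}
\end{align}
Each coordinate $\tau\in[g]$ lies outside $I_j$ for exactly $\tb-a=|B|$ indices $j\in T^c$. For these $j$, the second equation in \eqref{eq:split} gives a nonsingular homogeneous system in the $e_k(\tau)$. So all the $e_k$ vanish. The same equation then shows that, for $j\in E$, the vector $u_j$ vanishes on the $a$ coordinates in $I_j$. Hence $u_E=0$.

If $g=\tb$, then $E=T^c$ and $\ker\Phi=\mathcal K$, which has dimension exactly $a(t-\tb)$ for a Cauchy matrix. If $g=t$, the first equation in \eqref{eq:split} is a nonsingular system in the remaining $\tb$ vectors $u_k$, so $\ker\Phi=0$. In both cases $\dim\ker\Phi=a(t-g)$, and $\Phi$ is onto.
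\end{proof}

Take $J=\emptyset$. Generically, the rows of $\bD$ and $\bD\bZ_j$ are linearly independent, since this is so when $\bZ_j$ is the indicator matrix of $a$ coordinates in $[g]$. There is then a matrix $\boldsymbol\Gamma_j$ with
\begin{align}
\bD\boldsymbol\Gamma_j=0,\qquad\bD\bZ_j\boldsymbol\Gamma_j=\mathbf I. \label{eq:local}
\end{align}
By sending $\boldsymbol\Gamma_jv$, transmitter $j$ delivers $v$ to its own decoder and zero to all the others.

Run the protocol of Lemma~\ref{lem:protocol} with every $q_i$ identically zero. This uses only random bits, and it produces a jamming signal in $\ker L$. In block $l$, transmitter $j$ adds $\boldsymbol\Gamma_jv_j^{(l)}$ to its part of this signal. To check privacy, suppose that $v_i^{(l)}$ changes by $\delta^{(l)}$. Subtract $\boldsymbol\Gamma_i\delta^{(l)}$ from the $i$th component of a witness for $\delta^{(l)}$. The result lies in $\ker L$ and vanishes on $T$. Using it as $w^{(l)}$ in the proof of Lemma~\ref{lem:protocol} changes the total input by the witness, and leaves $\sigma$ unchanged.

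By Lemma~\ref{lem:transfer}, sharing only random bits achieves
\begin{align}
d_k=\frac{s}{s+g},\qquad k\in[K], \label{eq:sym}
\end{align}
whenever $2t+r\geq K$. If $2t+r<K$, the same scheme with $r$ raised to $K-2t$ achieves $d_k=1/2$. Finally, $d^*\leq K/2$ exactly when $s\leq g$, that is, when $2t+r\geq K$. With \eqref{eq:half}, this proves Theorem~\ref{thm:share}(a).

\subsection{Strong collusion regime $(2t\geq K)$}
First let $r\geq1$, and keep $J=\emptyset$. Without using the links, transmitter $j$ sends a uniform solution of
\begin{align}
\bD x_j=0,\qquad\bD\bZ_jx_j=v_j. \label{eq:jam}
\end{align}
Solutions exist by \eqref{eq:local}, and receiver $j$ obtains $v_j$.

Let $w$ be a witness for user $i$ and a coalition with $|T|=t$ and $|S|=r$. For $k\in T$,
\[
0=L_kw=\sum_{j\notin T}c_{kj}\bD w_j .
\]
As $t\geq\tb$, this system generically has full column rank. So $\bD w_j=0$ and $\bD\bZ_jw_j=L_jw$ for all $j$. Adding $w$ therefore maps the solution sets of \eqref{eq:jam} onto those for the changed data of user $i$, and it leaves $\sigma$ unchanged. Since $r\geq1$, this also covers the single receivers. Thus the scheme is private, and \eqref{eq:sym} is achieved with $C=0$. With \eqref{eq:nocoop}, this proves Theorem~\ref{thm:share}(b).

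Next, consider the whole region, for any $r\geq0$. Lemmas~\ref{lem:protocol}, \ref{lem:transfer} and~\ref{lem:align} achieve, with load at most $2(K-1)/\tb$, all permutations of the points
\begin{align}
d^{(j)}=(\underbrace{1,\ldots,1}_{j},\delta_j,\ldots,\delta_j),\qquad\delta_j=\frac{s-j}{s+g-j},\qquad0\leq j\leq s.
\end{align}
Let $d\in\cD$ be sorted in decreasing order, and put $\theta=d_{s+g}$. Then $\delta_s=0\leq\theta\leq\delta_0$. So, for some $j<s$, a convex combination of $d^{(j)}$ and $d^{(j+1)}$ has the form $d'=(1,\ldots,1,\theta',\theta,\ldots,\theta)$, with $j$ leading ones and $\theta'\geq\theta$.

The sum of the first $l$ entries of $d'$ is $l$ for $l\leq j$, and $s+(l-s-g)\theta$ for $l>j$. The corresponding sum for $d$ is no larger. Indeed, its entries are at most $1$, its first $s+g$ entries are at least $\theta$ and sum to at most $s$, and its later entries are at most $\theta$. Thus $d'$ weakly majorizes $d$. It follows \cite{moa} that $d$ is dominated, entry by entry, by a convex combination of permutations of $d'$. Time sharing between independent codes now completes the proof of Theorem~\ref{thm:region}.

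\subsection{Arbitrary channels $(T\subseteq S)$}
For Theorem~\ref{thm:all}(a), take a point of the region whose rates are rational multiples of $\log|\F|$, and clear denominators by grouping channel uses into a block. Several such blocks form one block of the same channel over an extension field, which can be made as large as needed. Lemma~\ref{lem:generic}, followed by Lemma~\ref{lem:protocol} with $t=K-1$, gives zero error and perfect secrecy with a bounded link rate.

For Theorem~\ref{thm:all}(b), each user draws its own precoded signal for all $K$ antennas. The construction combines the binning method of \cite{osrb} with linear hashing of a sum, as in \cite{km}. Let $R$ satisfy \eqref{eq:gouter}. Put $R'_k=R_k-2\log K-1$ and $J=\{k:R'_k>0\}$. Then
\begin{align}
R'(A)\leq f_{T,S}(A)-\tfrac{|A|}{2}\log(4K^3),\qquad A\subseteq J\setminus S. \label{eq:slack}
\end{align}

\emph{The source.} Let $X\sim\mathcal N(0,PK^{-2}\mathbf I_K)$ and $\tilde Y=\bH X+\tilde Z$, where $\tilde Z$ is an independent standard Gaussian vector. Let $V_k$ be the integer nearest to $\tilde Y_k$, reduced modulo a prime $p$. Let $\hat X$ be $X$ rounded toward zero on a finite grid. For a coalition, put
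\[
\Xi=\big(X_T,\ \tilde Y_S,\ (\bH\hat X)_S+z_S\big).
\]
Take independent copies of the source, indexed by $i\in J$, and put $y=\bH\sum_i\hat X^{(i)}+z$.

For the moment, omit the reduction modulo $p$ and replace $\hat X$ by $X$. The two noisy observations in $\Xi$ are equivalent to one with noise variance $1/2$. Every input and noise variance is thus at least $K^{-2}$ times its value in the definition of $f_{T,S}$. Since conditional covariance is monotone in these variances,
\begin{align}
H(V_A\mid\Xi)\geq h(\tilde Y_A\mid\Xi)\geq f_{T,S}(A)+\tfrac{|A|}{2}\log\frac{2\pi e}{K^2}. \label{eq:ent1}
\end{align}
Next, $\sum_iV_k^{(i)}-y_k$ is the sum of $-z_k$ and at most $K$ further independent zero-mean terms, each with second moment at most $9/4$. Adding an independent uniform variable on $(-\frac12,\frac12)$ and using the maximum entropy bound gives
\begin{align}
H\Big(\sum_iV_k^{(i)}\,\Big|\,y_k\Big)\leq\tfrac12\log\Big(2\pi e\big(\tfrac{9K}{4}+\tfrac{13}{12}\big)\Big)<R_0\triangleq\tfrac12\log(6\pi eK). \label{eq:ent2}
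\end{align}
By \eqref{eq:slack} and \eqref{eq:ent1},
\begin{align}
R'(A)+|A|R_0<H(V_A\mid\Xi),\qquad\emptyset\neq A\subseteq J\setminus S. \label{eq:hash}
\end{align}
The strict inequalities \eqref{eq:ent2} and \eqref{eq:hash} survive reduction modulo a large $p$, because the integer variables have finite entropy. They then survive a sufficiently fine and wide grid, because the joint laws involved converge in total variation.

\emph{The scheme.} For each $k\in J$, draw two independent uniform $\F_p$-linear hashes of $V_k^N$: a message hash of rate $R'_k$, and a syndrome of rate $R_0$. The same maps are used for all copies of the source. For each $i\in J$, draw a uniform public offset $O^{(i)}$, with one entry for each hash.

Transmitter $i$ samples $N$ symbols of its copy of the source, conditioned on the hashes being equal to $O^{(i)}$ with $W_i$ added to the $i$th message hash. If this event is impossible, it samples without conditioning. It sends the sequence $\hat X_j^{(i)}$ to transmitter $j$, which needs only a finite link rate. Transmitter $j$ discards any sequence whose average power exceeds $P/K^2$, and transmits the sum of the rest. The power constraint is therefore always met.

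\emph{Analysis.} The distributed leftover hash lemma (see \cite{wull}) has the following form for i.i.d.\ sources. Suppose that the components are hashed independently by universal hashes, and that the total rate of each nonempty subset is below its entropy given the side information. Then the hashes are asymptotically uniform and independent of the side information and the maps, in total variation. Indeed, on typical sequences, the collision bound makes the squared distance at most a sum of one exponentially small term for each subset.

Apply this to \eqref{eq:hash} for $(\emptyset,\emptyset)$. It shows that the scheme is within vanishing total variation of an ideal experiment. In that experiment, the sources are i.i.d.\ and independent of the messages, and the offsets are defined by the hash equations. No sequence is discarded, with high probability, since $\mathbb E\hat X_j^2<P/K^2$.

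In the ideal experiment, receiver $k$ knows the syndrome of $\sum_iV_k^{(i)}$ from the offsets. By \eqref{eq:ent2} and the Slepian--Wolf theorem for linear codes, it recovers this sum. It then applies its message hash and subtracts the offsets to obtain $W_k$.

Now fix a coalition and $i\in J\setminus S$. The hashes of $V_S^{(i)}$ are functions of $\Xi^{(i)}$. By \eqref{eq:hash}, the other hashes are asymptotically uniform given $\Xi^{(i)}$. So $W_i$ is asymptotically independent of $\Xi^{(i)}$, the offsets and the maps.

Suppose that no sequence of user $i$ is discarded. Then, for any behavior of $T$, the pair $(\Omega,W_{-i})$ can be generated from $\Xi^{(i)}$, the offsets, the maps, and the other users' messages and randomness. The secrecy bound therefore does not depend on that behavior. By averaging, some fixed choice of maps and offsets meets all of the finitely many requirements. This completes the proof of Theorem~\ref{thm:all}.

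\section{Discussion}
\subsection{Numerical Examples}
For $K=2$, $t=1$ and $r=0$, shared random bits give one secure DoF in total, and no other use of the links does better. This lies between the value $2/3$ without cooperation \cite{xie} and the value $2$ for trusted zero forcing. Three users are the smallest case in which secret shares are needed. For $K=3$, $t=1$ and $r=0$, they give $2$ DoF, while random bits give $3/2$.

All three regimes occur for $K=10$ and $r=2$:
\begin{center}
\begin{tabular}{c|ccc|c|ccc|c}
$t$&1&2&3&4&5&6&7&8\\\hline
sum DoF&$35/4$&$15/2$&$25/4$&$5$&$15/4$&$10/3$&$5/2$&$0$\\
sent on the links&\multicolumn{3}{c|}{secret shares}&random bits&\multicolumn{3}{c|}{nothing}&--
\end{tabular}
\end{center}

Finally, consider the $K$-user version of the symmetric binary LDIC of \cite{mm1}, with $n_d$ direct levels and $n_c\neq n_d$ cross levels. Let any $t<K$ or fewer transmitter--receiver pairs collude. With $q=\max\{n_d,n_c\}$ and the downshift matrix $\mathbf Q$,
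\[
y_k=(\mathbf Q^{q-n_d}+\mathbf Q^{q-n_c})x_k+\mathbf Q^{q-n_c}\sum_{j=1}^Kx_j,
\]
and the first matrix is invertible. For $S\neq\emptyset$ and $x_S=0$, the condition $y_S=0$ imposes $n_c$ equations on $\sum_jx_j$. So $f_{S,S}(A)$ equals $|A|q$ for $A\subsetneq S^c$, and $|A|q-n_c$ for $A=S^c$. For $S=\emptyset$, it is at least these values. By Theorem~\ref{thm:all}(a), the symmetric secrecy capacity with sufficiently fast links is
\begin{align}
R_S=\max\{n_d,n_c\}-\frac{n_c}{K-t}.
\end{align}

\subsection{Further Remarks}
\begin{enumerate}
\item The condition $2t<K$ in Theorem~\ref{thm:share}(b) looks like the honest majority condition of secure computation \cite{bgw}, but it has a different cause. Lemma~\ref{lem:protocol} works for every $t<K$. The threshold comes from the channel, through the term $\min\{t,K-t\}$.
\item The outer bounds assume only weak secrecy against transmitters that follow the protocol. Protection against deviating transmitters therefore costs no DoF in Theorem~\ref{thm:region}, and no rate in Theorem~\ref{thm:all}(a).
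\item For $r=0$ and $2t<K$, the least load that achieves $d^*$ lies between $1/3$ and $3$ for all $K$ and $t$. Its exact value, and the full tradeoff at smaller loads, are not determined here.
\end{enumerate}

\section{Conclusions}
This work determined the secure DoF region of the $K$-user Gaussian IC against $t$ colluding transmitters and $r$ colluding receivers, for almost all gains and sufficiently fast links. As the collusion grows, the optimal sum DoF is attained first by exchanging secret shares, then by exchanging random bits, and finally, when $r\geq1$, without any cooperation. For coalitions that contain the receivers of their transmitters, and sufficiently fast links, the capacity region was obtained exactly for all linear deterministic channels and to within a constant gap for all Gaussian gains. The exact tradeoff with the link capacity, and reliable delivery in the presence of deviating transmitters, remain open.

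\end{document}
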